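\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\id{\mathrm{id}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\ff{\varphi}
\def\ii{\mathbf{i}}
\def\jj{\mathbf{j}}
\def\rr{\mathbf{r}}
\def\cc{\mathbf{c}}

\begin{document}

\title[A de Finetti Theorem in Operator Norm]{A Noncommutative de Finetti Theorem in Operator Norm:\\
$k$ out of $n$ Quantum Exchangeable Variables\\ are within $O(\sqrt{k/n})$ of\\ Freeness with Amalgamation}
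\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\"ostler and Speicher proved that an infinite quantum exchangeable sequence in a
$W^*$-probability space is free with amalgamation over its tail algebra. We prove a version
for finite sequences in which the error is measured in operator norm. If $x_1,\dots,x_n$ are
quantum exchangeable selfadjoint elements of a $W^*$-probability space, then a larger space
contains unitaries $w_i$ with $\|w_i-1\|\leq K\sqrt{i/n}$ such that the $w_i^*x_iw_i$ are
identically distributed and free over the fixed point algebra of the quantum permutation action.
The constant $K$ is universal, though very large. For contractions, the first $k$ variables thus
lie within $2K\sqrt{k/n}$ of a free sequence. Among tracial couplings this order is optimal for
all $2\leq k\leq n$. Freeness of infinite sequences follows by letting $n\to\infty$.
\end{abstract}

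\maketitle

\section{Introduction}

By de Finetti's theorem, an infinite exchangeable sequence of random variables is conditionally
independent and identically distributed. For a sequence of finite length $n$ this is only
approximately true. Diaconis and Freedman \cite{DF} showed that the law of the first $k$
variables is within $k(k-1)/n$, in variation norm, of a mixture of product laws. The reason is
that a finite exchangeable sequence is obtained by drawing from an urn without replacement, and
such draws can be coupled with draws with replacement so that the $i$-th ones differ only with
probability $(i-1)/n$.

In the noncommutative setting the permutation group is replaced by Wang's \emph{quantum
permutation group} $A_s(n)$ \cite{Wang}. K\"ostler and Speicher \cite{KS} proved that an infinite
sequence in a $W^*$-probability space is invariant under quantum permutations if and only if it
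is identically distributed and free with amalgamation over its tail algebra. Their theorem has
since been extended to sequences of algebras \cite{Curran}, to quantum spreadable sequences
\cite{Curran2}, to other quantum groups \cite{BCS,Liu}, and to non-faithful states \cite{DKW}.

K\"ostler and Speicher also showed that their theorem fails for finite sequences. The closest
earlier work to ours is that of Curran \cite{Curran}. He represented a quantum exchangeable
$n$-tuple as a noncommutative urn sequence, and proved that its operator-valued moments of degree
$m$ differ from those of a free sequence by at most $D_m/n$ (for contractions), where $D_m$
depends only on $m$. Moment estimates of this kind for easy quantum groups are in \cite{BCS}, and
descriptions of finite invariant sequences by moments and cumulants are in \cite{JWang}. These
results compare distributions one degree at a time. They do not provide a coupling, and they do
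not show that norms or spectra are close to those of the free sequence.

We construct the free counterpart of the classical coupling. It has a feature which the classical
one lacks. There, the two samples differ by an amount of order one on an event of small
probability. Here, the difference is small in \emph{operator norm}.

We state the theorem for sequences of homomorphisms, as in \cite{Curran}. Selfadjoint random
variables $x_i$ correspond to $\cC=\CC[X]$ and $\rho_i(X)=x_i$. The terms used are explained in
Sections \ref{sec:prelim} and \ref{sec:urn}.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ with the following property. Let $(\cA,\ff)$ be a
$W^*$-probability space, $\cC$ a unital $*$-algebra, and $\rho_1,\dots,\rho_n:\cC\to\cA$ a quantum
exchangeable sequence of unital $*$-homomorphisms whose ranges generate $\cA$. Let $E:\cA\to\cB$ be
the $\ff$-preserving conditional expectation onto the fixed point algebra. Then there are a
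$W^*$-probability space $(\tilde\cA,\tilde\ff)$ containing $(\cA,\ff)$, a $\tilde\ff$-preserving
conditional expectation $\tilde E:\tilde\cA\to\cB$ extending $E$, and unitaries
$w_1,\dots,w_n\in\tilde\cA$ commuting with $\cB$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{item:free}
The homomorphisms $w_i^*\rho_i(\cdot)w_i$, $1\leq i\leq n$, are free with respect to $\tilde E$,
and each of them has the same $\cB$-valued distribution as $\rho_1$.
\item\label{item:close}
We have $\|w_i-1\|\leq K\sqrt{i/n}$ for all $1\leq i\leq n$.
\end{enumerate}
If $\ff$ is a trace, then so is $\tilde\ff$.
\end{theorem}

For selfadjoint contractions $x_1,\dots,x_n$ we get a single free sequence $y_i=w_i^*x_iw_i$ with
\begin{equation}\label{eq:distance}
\max_{i\leq k}\|x_i-y_i\|\leq 2K\sqrt{k/n}\qquad\text{for all $k\leq n$.}
\end{equation}
Norms of matrix-valued polynomials in $x_1,\dots,x_k$, and spectra of selfadjoint ones, are
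therefore within $O(\sqrt{k/n})$ of their free values (Corollary \ref{cor:spectra}). Letting
$n\to\infty$ gives back the difficult implication of the theorem of K\"ostler and Speicher
(Remark \ref{rem:infinite}). The order in \eqref{eq:distance} cannot be improved for tracial
couplings: for all $2\leq k\leq n$ there is an example whose distance is at least
$\frac1{18}\sqrt{k/n}$, whatever algebra one amalgamates over (Proposition \ref{prop:lower}).

Our proof gives $K=2^{52}$, and we have not tried to reduce this value. For one fixed moment
Curran's rate $1/n$ is better than the rate obtained from \eqref{eq:distance}. The $y_i$ have
exactly the distribution of his comparison sequence, so both estimates hold for the same pair of
sequences.

The main step concerns the quantum permutation group itself. We show that $k\leq 2^{-102}n$ free
partitions of unity, each consisting of $n$ projections of trace $1/n$, can be conjugated by
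unitaries close to $1$ so that they acquire exactly the Haar distribution of $k$ rows of $A_s(n)$.
For the free orthogonal and unitary quantum groups, Brannan \cite{Brannan} proved strong
convergence of the normalized generators to free systems. The idea of correcting an array until it
satisfies the relations of $A_s(n)$ appears, for matrices, in the Sinkhorn type algorithm of Banica
and Nechita \cite{BN}. The idea of realizing a nearby distribution by a convergent noncommutative
power series comes from the free transport of Guionnet and Shlyakhtenko \cite{GS}. We do not use
the results of these three papers.

Section \ref{sec:prelim} fixes notation and recalls what we need about quantum permutations and
freeness. Section \ref{sec:urn} contains the easy part of the proof, a reduction to a statement
about $A_s(n)$. In Section \ref{sec:estimate} we prove a norm estimate for sums indexed by
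non-crossing pairings, and in Section \ref{sec:rotation} we use it to construct the unitaries.
Section \ref{sec:proof} completes the proof of Theorem \ref{thm:main}, derives its consequences,
and ends with the example showing that the rate is optimal.

\section{Preliminaries}\label{sec:prelim}

\subsection{Noncommutative probability spaces}
A \emph{$W^*$-probability space} $(\cA,\ff)$ is a von Neumann algebra with a faithful normal state,
which need not be a trace. One such space \emph{contains} another if we are given a unital normal
state-preserving embedding. We use two standard consequences of faithfulness; see \cite{NS,MS}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1}
If two families in $W^*$-probability spaces have the same joint $*$-moments, then there is a
state-preserving isomorphism of the generated von Neumann algebras which carries one family to the
other.
\item\label{F2}
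For $a\in\cA$ we have $\|a\|=\lim_{N\to\infty}\ff((a^*a)^N)^{1/2N}$.
\end{enumerate}

\subsection{Non-crossing partitions}
We write $[m]=\{1,\dots,m\}$. A partition of $[m]$ is \emph{non-crossing} if there are no
$s_1<t_1<s_2<t_2$ with $s_1,s_2$ in one block and $t_1,t_2$ in another. The set $NC(m)$ of these
partitions is ordered by refinement, and $|\pi|$ denotes the number of blocks of $\pi$. Every
$\pi\in NC(m)$ has a block which is an interval. The cardinality of $NC(m)$, the number of
non-crossing pairings of $[2m]$, and the absolute value of the M\"obius function $\mu$ of $NC(m)$
are all at most $4^m$; see \cite{NS}.

\begin{notation}
For a tuple $\jj=(j(1),\dots,j(m))$ and a partition $\pi$ of $[m]$, put $\delta_\pi(\jj)=1$ if
$\jj$ is constant on each block of $\pi$, and $\delta_\pi(\jj)=0$ otherwise. With $n$ fixed, let
$$\cF_m=\operatorname{span}\{\delta_\pi\mid \pi\in NC(m)\}\subset\ell^2([n]^m).$$
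For an array $v=(v_{ij})$ we abbreviate $v_{\ii\jj}=v_{i(1)j(1)}\cdots v_{i(m)j(m)}$.
\end{notation}

\subsection{Quantum permutation group}

\begin{definition}
1) A $k\times n$ array of projections in a unital $C^*$-algebra is \emph{magic} if each row sums
to $1$ and the projections in each column are mutually orthogonal.

2) $A_s(n)$ is the universal unital $C^*$-algebra generated by an $n\times n$ array $u=(u_{ij})$
of projections whose rows and columns all sum to $1$.
\end{definition}

Both $u$ and its transpose are magic. The following computation is taken from the proof of
\cite[Proposition 3.1]{KS}.

\begin{lemma}\label{lem:magic}
Let $v$ be a magic $k\times n$ array, $\pi\in NC(m)$ and $\ii\in[k]^m$. Then
$$\sum_{\jj\in[n]^m}\delta_\pi(\jj)\,v_{\ii\jj}=\delta_\pi(\ii)1.$$
\end{lemma}

\begin{proof}
Let $\{s,\dots,t\}$ be an interval block of $\pi$. The sum over its common index is
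$\sum_j v_{i(s)j}\cdots v_{i(t)j}$. This equals $1$ if $i(s)=\dots=i(t)$, and $0$ otherwise. Remove
the block and use induction.
\end{proof}

With $\Delta(u_{ij})=\sum_c u_{ic}\otimes u_{cj}$, the algebra $A_s(n)$ is a compact quantum group.
Its Haar state $\psi$ is a trace and satisfies
$(\psi\otimes\id)\Delta=(\id\otimes\psi)\Delta=\psi(\cdot)1$; see \cite{Wang,Wor}. We denote by
$(\cL,\psi)$ the tracial $W^*$-probability space given by the GNS representation, and keep the
notation $u_{ij}$ for its generators. By \ref{F1}, $\Delta$ extends to a normal homomorphism on
$\cL$. For $n\geq4$, the Weingarten formula of Banica and Collins \cite{BC} says that
$\psi(u_{\ii\jj})=\sum_{\pi,\sigma\in NC(m)}\delta_\pi(\ii)\delta_\sigma(\jj)\,
\mathrm{Wg}(\pi,\sigma)$, where $\mathrm{Wg}$ is the inverse of the Gram matrix of the
$\delta_\pi$. We only need the following consequence:
\begin{equation}\label{eq:weingarten}
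\text{for each $\ii\in[n]^m$, the function $\jj\mapsto\psi(u_{\ii\jj})$ belongs to $\cF_m$.}
\end{equation}

\begin{definition}[\cite{KS,Curran}]
Unital $*$-homomorphisms $\rho_1,\dots,\rho_n:\cC\to\cA$ are \emph{quantum exchangeable} if, for all
$m$, all $\ii\in[n]^m$ and all $c_1,\dots,c_m\in\cC$, we have in $A_s(n)$
\begin{equation}\label{eq:invariance}
\ff\bigl(\rho_{i(1)}(c_1)\cdots\rho_{i(m)}(c_m)\bigr)1
=\sum_{\jj\in[n]^m}\ff\bigl(\rho_{j(1)}(c_1)\cdots\rho_{j(m)}(c_m)\bigr)\,u_{\ii\jj}.
\end{equation}
\end{definition}

For $\cC=\CC[X]$ it suffices to require this for $c_1=\dots=c_m=X$, which is the definition in
\cite{KS}; see \cite[Remarks 4.4]{Curran}.

\subsection{Freeness with amalgamation}
Let $E:\cA\to\cB$ be a conditional expectation. We write $\cB\langle\cC\rangle$ for the formal
linear combinations of words $b_0c_1b_1\cdots c_db_d$ with $d\geq 0$, $b_s\in\cB$ and $c_s\in\cC$.
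For $P\in\cB\langle\cC\rangle$ and $\rho:\cC\to\cA$, the element $P(\rho)\in\cA$ is obtained by
replacing each $c_s$ with $\rho(c_s)$.

\begin{definition}
1) The \emph{$\cB$-valued distribution} of $\rho$ is the map $P\mapsto E[P(\rho)]$.

2) The homomorphisms $\rho_1,\dots,\rho_n$ are \emph{free with respect to $E$} if
$$E[P_1(\rho_{i(1)})\cdots P_m(\rho_{i(m)})]=0$$
whenever neighbouring indices $i(s)$ are different and $E[P_s(\rho_{i(s)})]=0$ for all $s$.
\end{definition}

For $\cB=\CC$ this is ordinary freeness. We refer to \cite{VDN,MS} for its basic properties and
for free products with amalgamation.

\subsection{Free partitions of unity}
Let $(\cM,\tau)$ be a tracial $W^*$-probability space. By \emph{$k$ free uniform partitions of
unity} we mean projections $p_{ij}\in\cM$ ($i\in[k]$, $j\in[n]$) of trace $1/n$ such that each row
sums to $1$ and the $k$ rows generate free subalgebras.

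\begin{lemma}\label{lem:moments}
For $\rr\in[k]^m$ and $\jj\in[n]^m$ we have
$$\tau(p_{\rr\jj})=\sum_{\sigma\in NC(m)}\lambda_\sigma(\rr)\,n^{-|\sigma|}\,\delta_\sigma(\jj),$$
where the coefficients do not depend on $\jj$ and satisfy
$|\lambda_\sigma(\rr)|\leq16^m\delta_\sigma(\rr)$.
\end{lemma}

\begin{proof}
Mixed free cumulants vanish \cite[Lecture 11]{NS}. Hence $\tau(p_{\rr\jj})$ is the sum of the
cumulants $\kappa_\pi=\sum_{\sigma\leq\pi}\mu(\sigma,\pi)\tau_\sigma$ over the $\pi\in NC(m)$ with
$\delta_\pi(\rr)=1$. Here $\tau_\sigma$ is the product, over the blocks of $\sigma$, of the traces
of the corresponding subwords. Each of these subwords involves only one row, so
$\tau_\sigma=n^{-|\sigma|}\delta_\sigma(\jj)$. We can therefore take
$\lambda_\sigma(\rr)=\sum_{\pi\geq\sigma}\delta_\pi(\rr)\mu(\sigma,\pi)$.
\end{proof}

\section{Sampling along free partitions of unity\\ gives freeness over the fixed point algebra}
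\label{sec:urn}

Let $\rho_1,\dots,\rho_n$ be as in Theorem \ref{thm:main}. We first recall Curran's description of
such a sequence as a sample without replacement \cite[Section 4]{Curran}, together with its short
proof.

\begin{proposition}\label{prop:urn}
There is a unital normal embedding $\alpha:\cA\to\cL\,\bar\otimes\,\cA$ with
$(\psi\otimes\ff)\alpha=\ff$ and $\alpha(\rho_i(c))=\sum_ju_{ij}\otimes\rho_j(c)$. The map
$E=(\psi\otimes\id)\alpha$ is a $\ff$-preserving conditional expectation onto the \emph{fixed point
algebra}
$$\cB=\{b\in\cA\mid\alpha(b)=1\otimes b\}.$$
For $P\in\cB\langle\cC\rangle$ and $i\in[n]$ we have
\begin{equation}\label{eq:urn}
\alpha(P(\rho_i))=\sum_{j=1}^nu_{ij}\otimes P(\rho_j),\qquad
E[P(\rho_i)]=\frac1n\sum_{j=1}^nP(\rho_j).
\end{equation}
\end{proposition}

\begin{proof}
Apply $\psi$ to \eqref{eq:invariance} and use \ref{F1} to obtain $\alpha$. The identity
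$(\id\otimes\alpha)\alpha=(\Delta\otimes\id)\alpha$ holds on generators, and hence on $\cA$.
Applying $\psi$ to its first leg gives $\alpha(E[a])=1\otimes E[a]$. So $E$ takes values in $\cB$.
It is clearly a positive $\cB$-bimodule map which fixes $\cB$ and preserves $\ff$. The first formula
in \eqref{eq:urn} holds because the $i$-th row of $u$ is a partition of unity. The second follows
from $\psi(u_{ij})=1/n$.
\end{proof}

To sample with replacement, we substitute free partitions of unity for the rows of $u$ in
\eqref{eq:urn}.

\begin{proposition}\label{prop:reduction}
Suppose that a tracial $W^*$-probability space $(\cR,\tau)$ contains $(\cL,\psi)$ and unitaries
$w_1,\dots,w_n$ such that the $p_{ij}=w_i^*u_{ij}w_i$ form $n$ free uniform partitions of unity.
Then all assertions of Theorem \ref{thm:main} other than \ref{item:close} hold for
$$\tilde\cA=\cR\,\bar\otimes\,\cA,\qquad\tilde\ff=\tau\otimes\ff,$$
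the embedding $\alpha$, and the unitaries $w_i\otimes1$.
\end{proposition}

\begin{proof}
The state $\tilde\ff$ is faithful and normal, and it is a trace if $\ff$ is. The embedding $\alpha$
identifies $\cB$ with $1\otimes\cB$, which commutes with the $w_i\otimes1$. The formula
$\tilde E[z]=1\otimes E[(\tau\otimes\id)(z)]$ defines a $\tilde\ff$-preserving conditional
expectation onto $1\otimes\cB$, and $\tilde E[\alpha(a)]=1\otimes E[a]$. For
$P\in\cB\langle\cC\rangle$, the value of $P$ at the $i$-th conjugated homomorphism is
$$Y_i(P)=(w_i^*\otimes1)\,\alpha(P(\rho_i))\,(w_i\otimes1)=\sum_jp_{ij}\otimes P(\rho_j).$$
By \eqref{eq:urn} we get $\tilde E[Y_i(P)]=1\otimes E[P(\rho_1)]$, which is the assertion about
distributions. If this expectation vanishes, then $\sum_jP(\rho_j)=0$, and so
$$Y_i(P)=\sum_j\Bigl(p_{ij}-\frac1n\Bigr)\otimes P(\rho_j).$$
Since the rows of $p$ are free, $\tau\otimes\id$ vanishes on every product of such elements in which
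neighbouring indices $i$ are different. Hence so does $\tilde E$.
\end{proof}

It remains to find such unitaries close to $1$. This problem depends only on $n$.

\section{Properties of sums\\ over labelled non-crossing pairings}\label{sec:estimate}

In this section and the next we fix $k\leq n$ and $k$ free uniform partitions of unity $(p_{ij})$
which generate $(\cM,\tau)$.

We call the blocks of a non-crossing pairing its \emph{arcs}. The \emph{parent} of an arc is the
innermost other arc enclosing it. This makes the set of arcs a forest. Arcs without a parent are
\emph{roots}. Arcs without children are \emph{leaves}; these are the arcs of the form $\{s,s+1\}$.

\begin{definition}\label{def:diagram}
1) A \emph{diagram} with $M\geq1$ arcs is a pair $D=(\beta,\rr)$, where $\beta$ is a non-crossing
pairing of $[2M]$ and $\rr\in[k]^{2M}$. The \emph{label} of an arc $\{s<t\}$ is the ordered pair
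$(r(s),r(t))$. We put
$$W(D)=\sum_{\jj\in[n]^{2M}}\delta_\beta(\jj)\,p_{\rr\jj}.$$

2) For $l\in[k]$, the diagram is \emph{$l$-admissible} if $\rr\in[l]^{2M}$ and the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The two entries of each label are different.
\item\label{A2} The label of each root has $l$ as an entry. The label of each other arc has an entry
in common with the label of its parent.
\item\label{A3} If an arc has exactly one child, then their labels are different as ordered pairs.
\end{enumerate}
\end{definition}

For example, let $\beta=\{\{1,4\},\{2,3\}\}$. With $\rr=(1,2,1,2)$ we get a $2$-admissible diagram,
and $W(D)=\sum_{j,j'}p_{1j}p_{2j'}p_{1j'}p_{2j}$. With $\rr=(1,1,2,2)$ the sum collapses to
$\sum_jp_{1j}p_{2j}$, so the second arc does not make it smaller. This is what \ref{A3} excludes.

Concatenation of diagrams corresponds to multiplication of the $W(D)$, and reflection corresponds
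to taking the adjoint. Both operations preserve $l$-admissibility.

\begin{proposition}\label{prop:norm}
Let $a=\sum_Dc(D)W(D)$, where $D$ runs over the $l$-admissible diagrams with $V$ arcs and
$|c(D)|\leq1$. Then
$$\|a\|\leq2^{16V}\,(l/n)^{\max(1/2,\,V/6)}.$$
\end{proposition}

We will prove this by estimating moments. For a non-crossing pairing $\beta$ of $[2M]$ and
$\sigma\in NC(2M)$, let $\Gamma(\beta,\sigma)$ be the following multigraph. Its vertices are the
blocks of $\sigma$, and each arc of $\beta$ is an edge joining the blocks which contain its two
ends. Let $\nu(\beta,\sigma)$ be the number of vertices minus the number of connected components.
A set of edges containing no cycle has at most $\nu(\beta,\sigma)$ elements. The number of $\jj$
with $\delta_\beta(\jj)\delta_\sigma(\jj)=1$ is $n^{|\sigma|-\nu(\beta,\sigma)}$. Thus Lemma
\ref{lem:moments} gives
\begin{equation}\label{eq:traceW}
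|\tau(W(\beta,\rr))|\leq2^{8M}\sum_{\sigma\in NC(2M)}\delta_\sigma(\rr)\,n^{-\nu(\beta,\sigma)}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $\beta$ have $M$ arcs and $L$ leaves, let $\sigma\in NC(2M)$, and put $\nu=\nu(\beta,\sigma)$.
Let $\Lambda$ be the set of all $\rr$ such that $(\beta,\rr)$ is $l$-admissible and
$\delta_\sigma(\rr)=1$. If $\Lambda$ is not empty, then
$$\nu\geq L/2,\qquad\nu\geq M/6,\qquad|\Lambda|\leq4^Ml^\nu.$$
\end{lemma}

\begin{proof}
Fix some $\rr\in\Lambda$. By \ref{A1}, the graph $\Gamma=\Gamma(\beta,\sigma)$ has no loops. Every
vertex lies on an edge, so every component has at least two vertices. Hence
\begin{equation}\label{eq:blocks}
|\sigma|\leq2\nu.
\end{equation}

Call $s\in[2M-1]$ a \emph{jump} if $s$ and $s+1$ lie in different blocks of $\sigma$. A jump is
\emph{opening} if $s+1$ is the minimum of its block, and \emph{closing} if $s$ is the maximum of its
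block. Every jump is opening or closing. Otherwise there would be $s'<s<s+1<s''$ with $s'$ in the
block of $s+1$ and $s''$ in the block of $s$, which is a crossing. In particular there are at most
$2|\sigma|$ jumps.

If $\{s,s+1\}$ is a leaf, then $s$ is a jump. Consider the leaves whose jump is opening. Each of
them joins the block with minimum $s+1$ to a block with smaller minimum. They contain no cycle of
$\Gamma$, since the block with the largest minimum on such a cycle would have its minimum in two
different leaves. By symmetry, the leaves whose jump is closing contain no cycle either. Therefore
$L\leq2\nu$.

Let $U$ be the number of arcs with exactly one child. If $\{s<t\}$ is such an arc, then its child is
$\{s+1,t-1\}$. By \ref{A3}, $s$ or $t-1$ is a jump; we assign one such jump to the arc. To a leaf
$\{s,s+1\}$ we assign the jump $s$. The two points at an assigned jump are both left ends, or both
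right ends, or the two ends of a leaf. In each case the jump determines the arc to which it was
assigned. With \eqref{eq:blocks} we obtain $L+U\leq2|\sigma|\leq4\nu$. In a forest, at most $L$
vertices have two or more children. Thus
$$M\leq L+(L+U)\leq6\nu.$$

We now count $\Lambda$. By \ref{A2}, each arc has an end at which $\rr$ repeats its value at one of
the ends of the parent or, for a root, takes the value $l$. Specify for each arc which end this is
and from where the value is copied. There are at most $4^M$ such specifications, and every element
of $\Lambda$ obeys at least one. Fix a specification and go through the arcs in the order of their
left ends, so that parents precede children. At each arc the value at the specified end is already
determined. The value at the other end is also determined, unless its block in $\sigma$ meets no
earlier arc. In that case call the arc \emph{fresh}; there are then at most $l$ choices. Since
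$\Gamma$ has no loops, both vertices of the last arc of a cycle meet earlier arcs. So the fresh arcs
contain no cycle, and there are at most $\nu$ of them. This gives $|\Lambda|\leq4^Ml^\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Let $N\geq1$ and $M=2NV$. Expanding $(a^*a)^N$ gives a linear combination of elements $W(D)$, where
$D$ is a concatenation of $2N$ diagrams, each $l$-admissible with $V$ arcs. The factors are
determined by $D$, so the coefficients have modulus at most $1$. Each such $D$ is $l$-admissible
and has $M$ arcs and at least $2N$ leaves.

We sum \eqref{eq:traceW} over these diagrams. There are at most $2^{2M}$ choices of $\beta$ and at
most $2^{4M}$ choices of $\sigma$. For each pair, Lemma \ref{lem:count} and $l\leq n$ bound the sum
of $\delta_\sigma(\rr)n^{-\nu(\beta,\sigma)}$ over the admissible $\rr$ by
$2^{2M}(l/n)^{\max(N,M/6)}$. Hence
$$\tau((a^*a)^N)\leq2^{16M}(l/n)^{\max(N,M/6)}.$$
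Take the $2N$-th root and use \ref{F2}.
\end{proof}

\section{Free partitions of unity can be rotated\\ into rows of a quantum permutation}
\label{sec:rotation}

\begin{theorem}\label{thm:rows}
Let $1\leq k\leq2^{-102}n$. The $C^*$-algebra generated by $k$ free uniform partitions of unity
$(p_{ij})$ contains unitaries $w_1,\dots,w_k$ with
$$\|w_i-1\|\leq2^{50}\sqrt{i/n}$$
such that $(w_ip_{ij}w_i^*)_{i\in[k],j\in[n]}$ has the same joint moments with respect to $\tau$ as
$(u_{ij})_{i\in[k],j\in[n]}$ has with respect to $\psi$.
\end{theorem}

Let $\cD$ be the norm closure of the linear span of $1$ and all $W(D)$. It is a $C^*$-algebra.
Theorem \ref{thm:rows} is the combination of the next two propositions. The first produces the
relations, and the second identifies the distribution.

\begin{proposition}\label{prop:relations}
Let $k\leq2^{-102}n$. There are unitaries $w_1,\dots,w_k\in\cD$ with
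$\|w_i-1\|\leq2^{50}\sqrt{i/n}$ such that the array $(w_ip_{ij}w_i^*)$ is magic.
\end{proposition}

\begin{proof}
For $a\neq b$ in $[k]$ define
$$\Phi_{ab}(x)=\sum_{j=1}^np_{aj}\,x\,p_{bj}\qquad(x\in\cM).$$
This is a bounded idempotent map, and $\Phi_{ab}(x)^*=\Phi_{ba}(x^*)$. It suffices to achieve
\begin{equation}\label{eq:goal}
\Phi_{ab}(w_a^*w_b)=0\qquad\text{for all $a\neq b$.}
\end{equation}
Indeed, multiplying \eqref{eq:goal} on the left by $p_{aj}$ gives $p_{aj}w_a^*w_bp_{bj}=0$, which is
the orthogonality in the columns. The rows sum to $1$ for any choice of unitaries.

We look for a solution of the form
\begin{equation}\label{eq:ansatz}
w_i=e^{h_i},\qquad h_i=\sum_{m<i}(z_{im}-z_{mi}),
\end{equation}
where $z_{ab}^*=z_{ba}$ and
\begin{equation}\label{eq:fixed}
z_{ab}=\Phi_{ab}\bigl(e^{-h_a}e^{h_b}+z_{ab}\bigr).
\end{equation}
Then $h_i^*=-h_i$, so $w_i$ is unitary. Moreover, \eqref{eq:fixed} implies
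$\Phi_{ab}(z_{ab})=z_{ab}$, and hence \eqref{eq:goal}.

\emph{Step 1: the formal solution.}
Regard for a moment the $z_\xi$, for ordered pairs $\xi$ of different elements of $[k]$, as
noncommuting indeterminates. Define coefficients $\gamma_{ab}$ by
$$e^{-h_a}e^{h_b}+z_{ab}=\sum_{d\geq0}\ \sum_{\xi_1,\dots,\xi_d}
\gamma_{ab}(\xi_1,\dots,\xi_d)\,z_{\xi_1}\cdots z_{\xi_d}.$$
The element $h_i$ involves exactly those $z_\xi$ for which the larger entry of $\xi$ is $i$, with
coefficients $\pm1$. So $h_a$ and $h_b$ involve disjoint sets of indeterminates, and a given monomial
occurs in at most one of the terms $(-h_a)^qh_b^{d-q}/(q!\,(d-q)!)$. Also, $z_{ab}$ has coefficient
$-1$ in $-h_a+h_b$, both when $a<b$ and when $a>b$. We conclude:
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $|\gamma_{ab}(\xi_1,\dots,\xi_d)|\leq1$.
\item\label{G2} $\gamma_{ab}(\xi_1,\dots,\xi_d)=0$ unless the larger entry of each $\xi_s$ is $a$ or
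$b$.
\item\label{G3} $\gamma_{ab}(\xi_1)=0$ for $\xi_1=(a,b)$.
\end{enumerate}
Now define $z_{ab}^{(V)}\in\cM$ for $V\geq1$ recursively by
\begin{equation}\label{eq:recursion}
z_{ab}^{(V)}=\sum_{d\geq0}\ \sum_{\xi_1,\dots,\xi_d}\
\sum_{\substack{V_1,\dots,V_d\geq1\\V_1+\dots+V_d=V-1}}
\gamma_{ab}(\xi_1,\dots,\xi_d)\,
\Phi_{ab}\bigl(z_{\xi_1}^{(V_1)}\cdots z_{\xi_d}^{(V_d)}\bigr).
\end{equation}
The sums are finite, and $z_{ab}^{(1)}=\Phi_{ab}(1)$. Put
$h_i^{(V)}=\sum_{m<i}(z_{im}^{(V)}-z_{mi}^{(V)})$. For the formal power series
$z_{ab}(t)=\sum_Vt^Vz_{ab}^{(V)}$ and $h_i(t)=\sum_Vt^Vh_i^{(V)}$, the recursion says that
\begin{equation}\label{eq:formal}
z_{ab}(t)=t\,\Phi_{ab}\bigl(e^{-h_a(t)}e^{h_b(t)}+z_{ab}(t)\bigr).
\end{equation}
We have $(z_{ab}^{(V)})^*=z_{ba}^{(V)}$ by induction on $V$. Indeed, if this holds below $V$, then
the coefficients of $h_i(t)$ below degree $V$ are skew-adjoint. Taking the adjoint of the coefficient
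of $t^V$ on the right side of \eqref{eq:formal} then exchanges $a$ and $b$.

\emph{Step 2: expansion in diagrams.}
We claim that $z_{ab}^{(V)}=\sum_Dc(D)W(D)$ with $|c(D)|\leq1$, where $D$ runs over the
$\max(a,b)$-admissible diagrams with $V$ arcs which have a single root, labelled $(a,b)$.

We use induction on $V$ and insert the expansions of the $z_{\xi_s}^{(V_s)}$ in
\eqref{eq:recursion}. We have
$$\Phi_{ab}\bigl(W(D_1)\cdots W(D_d)\bigr)=W(D),$$
where $D$ is obtained by enclosing the concatenation of $D_1,\dots,D_d$ in a new arc labelled
$(a,b)$. The diagram $D$ determines $d$ and the $D_s$, and thus also the $\xi_s$ and $V_s$. So its
coefficient is a single product $\gamma_{ab}(\xi_1,\dots,\xi_d)c(D_1)\cdots c(D_d)$, which has
modulus at most $1$ by \ref{G1}. Suppose that this coefficient is not zero. By \ref{G2} and the
induction hypothesis, all entries of labels in $D$ are at most $\max(a,b)$, and \ref{A2} holds.
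Condition \ref{A3} holds at the new root by \ref{G3}, and at the other arcs by induction. Condition
\ref{A1} is clear. This proves the claim.

\emph{Step 3: convergence.}
By Step 2, Proposition \ref{prop:norm} applies to $z_{ab}^{(V)}$ with $l=\max(a,b)$. It also applies
to $h_i^{(V)}$ with $l=i$, because different summands of $h_i^{(V)}$ involve diagrams with different
root labels. For $l\leq k$ we have $2^{16}(l/n)^{1/6}\leq1/2$, and therefore
$$\sum_{V\geq1}2^{16V}(l/n)^{\max(1/2,V/6)}
\leq\bigl(2^{16}+2^{32}+2\cdot2^{48}\bigr)\sqrt{l/n}\leq2^{50}\sqrt{l/n}.$$
Thus \eqref{eq:formal} is an identity in the Banach algebra of power series with absolutely summable
coefficients in $\cD$. Evaluating it at $t=1$ gives a solution of \eqref{eq:fixed} with
$z_{ab}^*=z_{ba}$. The unitaries in \eqref{eq:ansatz} satisfy
$\|w_i-1\|\leq\|h_i\|\leq2^{50}\sqrt{i/n}$.
\end{proof}

The construction respects quantum permutations of the column index, and this forces the Haar
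distribution. The underlying uniqueness principle for invariant states on row algebras is known;
compare \cite{BSS}. We give a direct proof of what we need.

\begin{proposition}\label{prop:haar}
Let $n\geq4$, and let $w_1,\dots,w_k\in\cD$ be unitaries such that the array
$v_{ij}=w_ip_{ij}w_i^*$ is magic. Then $\tau(v_{\ii\jj})=\psi(u_{\ii\jj})$ for all $m$, all
$\ii\in[k]^m$ and all $\jj\in[n]^m$.
\end{proposition}

\begin{proof}
The $*$-algebra $\cM_0$ generated by the $p_{ij}$ is the algebraic free product of $k$ copies of
$\CC^n$. For fixed $i$, the elements $\sum_cp_{ic}\otimes u_{cj}$, $j\in[n]$, form a partition of
unity. So there is a unital homomorphism
$$\theta:\cM_0\to\cM_0\otimes\cL,\qquad\theta(p_{ij})=\sum_{c=1}^np_{ic}\otimes u_{cj}.$$
On words it is given by $\theta(p_{\rr\jj})=\sum_\cc p_{\rr\cc}\otimes u_{\cc\jj}$. Lemma
\ref{lem:magic} for $u$ gives $\theta(W(D))=W(D)\otimes1$ for every diagram $D$. Lemma
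\ref{lem:moments}, together with Lemma \ref{lem:magic} for the transpose of $u$, gives
$$(\tau\otimes\id)\theta(p_{\rr\jj})
=\sum_\sigma\lambda_\sigma(\rr)n^{-|\sigma|}\sum_\cc\delta_\sigma(\cc)u_{\cc\jj}
=\tau(p_{\rr\jj})1.$$
Hence $(\tau\otimes\psi)\theta=\tau$ on $\cM_0$.

Fix $\ii$. For $a_0,\dots,a_m\in\cD$ consider the function
$$f(\jj)=\tau\bigl(a_0\,p_{i(1)j(1)}\,a_1\cdots p_{i(m)j(m)}\,a_m\bigr).$$
If each $a_s$ is a finite linear combination of $1$ and the $W(D)$, then the two properties of
$\theta$ yield $f(\jj)=\sum_\cc f(\cc)\psi(u_{\cc\jj})$. So $f\in\cF_m$ by \eqref{eq:weingarten}.
Since $\cF_m$ is finite dimensional, it is closed, and $f\in\cF_m$ for all $a_s\in\cD$.

In particular, the function $\jj\mapsto\tau(v_{\ii\jj})-\psi(u_{\ii\jj})$ belongs to $\cF_m$. By
Lemma \ref{lem:magic}, applied to $v$ and to $u$, it is also orthogonal to every $\delta_\pi$ with
$\pi\in NC(m)$. It is therefore zero.
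\end{proof}

\begin{remark}
By \ref{F1} and Theorem \ref{thm:rows}, for $k\leq2^{-102}n$ the $C^*$-subalgebra of $\cL$ generated
by the first $k$ rows of $u$ embeds, preserving the trace, into the reduced $C^*$-algebra of the
free product of $k$ cyclic groups of order $n$.
\end{remark}

\section{Invariance under quantum permutations implies\\ freeness up to conjugation}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k=\lfloor2^{-102}n\rfloor$. If $k=0$, let $\cR_0=\cL$. If $k\geq1$, take $\cM$, $(p_{ij})$ and
$w_1,\dots,w_k$ from Theorem \ref{thm:rows}. By \ref{F1}, the assignment
$u_{ij}\mapsto w_ip_{ij}w_i^*$ defines a trace-preserving embedding into $\cM$ of the von Neumann
algebra $\cL_k\subset\cL$ generated by the first $k$ rows. Let $\cR_0=\cL*_{\cL_k}\cM$ be the tracial
free product with amalgamation. In $\cR_0$ we have $w_i^*u_{ij}w_i=p_{ij}$ for $i\leq k$.

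Let $\cR$ be the tracial free product of $\cR_0$ with the von Neumann algebra generated by free Haar
unitaries $w_{k+1},\dots,w_n$. The algebras
$$\cR_0,\quad w_{k+1}^*\cR_0w_{k+1},\quad\dots,\quad w_n^*\cR_0w_n$$
are free. Indeed, an alternating product of centred elements from them is an alternating product of
centred elements of $\cR_0$ and nontrivial reduced words in the Haar unitaries. By associativity of
freeness, the $w_i^*u_{ij}w_i$ form $n$ free uniform partitions of unity, and Proposition
\ref{prop:reduction} applies.

For $i\leq k$ we have $\|w_i-1\|\leq2^{50}\sqrt{i/n}$. For $i>k$ we have $i/n>2^{-102}$, so
$\|w_i-1\|\leq2\leq2^{52}\sqrt{i/n}$. This proves \ref{item:close} with $K=2^{52}$.
\end{proof}

For a polynomial $P=\sum_\omega a_\omega\otimes\omega$, where $\omega$ runs over the monomials in
noncommuting selfadjoint variables $X_1,\dots,X_k$ and the $a_\omega$ are square matrices of any
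common size, put $\ell(P)=\sum_\omega\deg(\omega)\|a_\omega\|$.

\begin{corollary}\label{cor:spectra}
Let $x_1,\dots,x_n$ be quantum exchangeable selfadjoint contractions which generate a
$W^*$-probability space $(\cA,\ff)$, and let $k\leq n$. Let $y_1,\dots,y_k$ be selfadjoint elements
of a $W^*$-probability space containing $(\cB,\ff|_\cB)$. Assume that they are free with respect to a
state-preserving conditional expectation onto $\cB$, and that each has the $\cB$-valued distribution
of $x_1$. Then, for every $P$ as above,
$$\bigl|\,\|P(x_1,\dots,x_k)\|-\|P(y_1,\dots,y_k)\|\,\bigr|\leq2K\ell(P)\sqrt{k/n}.$$
If $P$ is selfadjoint, the same bound holds for the Hausdorff distance between the two spectra.
\end{corollary}

\begin{proof}
The assumptions determine the joint moments of the $y_i$. By \ref{F1} we may therefore take
$y_i=w_i^*x_iw_i$. Replacing one factor at a time and using \eqref{eq:distance}, we get
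$\|P(x)-P(y)\|\leq2K\ell(P)\sqrt{k/n}$. Both assertions follow.
\end{proof}

\begin{remark}\label{rem:infinite}
Theorem \ref{thm:main} can replace the proof of freeness in \cite[Section 5]{KS}. Let
$(x_i)_{i\in\NN}$ be a quantum exchangeable sequence of selfadjoint elements with tail algebra $\cT$.
We use three facts from \cite[Section 4]{KS}. There is a $\ff$-preserving conditional expectation
$E_\cT$ from the von Neumann algebra generated by the sequence onto $\cT$. The homomorphisms
$\rho_i(P)=P(x_i)$, defined on the polynomials in $X$ with coefficients in $\cT$, are quantum
exchangeable. Finally, $\frac1n\sum_{j\leq n}P(x_j)$ converges strongly to $E_\cT[P(x_1)]$.

Let $P_1,\dots,P_m$ satisfy $E_\cT[P_s(x_1)]=0$, and let $i(1),\dots,i(m)$ have different neighbours.
Apply Theorem \ref{thm:main} to $\rho_1,\dots,\rho_n$ for large $n$. The fixed point algebra contains
$\cT$, and by \eqref{eq:urn} the elements
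$$a_{s,n}=P_s(x_{i(s)})-\frac1n\sum_{j=1}^nP_s(x_j)$$
are centred over it. So $\tilde E$ vanishes on the product of the $w_{i(s)}^*a_{s,n}w_{i(s)}$. The
$a_{s,n}$ are bounded uniformly in $n$, and hence $\ff(b\,a_{1,n}\cdots a_{m,n})=O(n^{-1/2})$ for
each $b\in\cT$. In the limit we obtain $\ff(b\,P_1(x_{i(1)})\cdots P_m(x_{i(m)}))=0$ for all
$b\in\cT$. By faithfulness, $E_\cT[P_1(x_{i(1)})\cdots P_m(x_{i(m)})]=0$.
\end{remark}

We finish with the optimality of \eqref{eq:distance}. Take $n$ mutually orthogonal projections of
trace $1/n$. Their moments are $\delta_\pi(\jj)/n$, where $\pi$ has one block, so they are quantum
exchangeable by Lemma \ref{lem:magic}. This is the example by which K\"ostler and Speicher showed
that their theorem needs infinitely many variables \cite[Remark 5.2]{KS}. It also gives the exact
order of the error.

\begin{proposition}\label{prop:lower}
Let $2\leq k\leq n$, and let $x_1,\dots,x_k$ be mutually orthogonal projections of trace $1/n$ in a
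tracial $W^*$-probability space $(\cR,\tau)$. Let $y_1,\dots,y_k\in\cR$ be selfadjoint, identically
distributed and free with respect to the $\tau$-preserving conditional expectation $F$ onto some von
Neumann subalgebra. Then
$$\max_{i\leq k}\|x_i-y_i\|\geq\frac1{18}\sqrt{k/n}.$$
\end{proposition}

\begin{proof}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms defined by $\tau$. Let $\varepsilon$ be the
maximum in question. We may assume that $\varepsilon<1/8$. The spectrum of $y_i$ lies within
$\varepsilon$ of $\{0,1\}$. Let $q_i$ be the spectral projection for the part near $1$. Then
$\|q_i-x_i\|\leq\eta:=2\varepsilon<1/4$, and in particular $\tau(q_i)=1/n$. Each $q_i$ is the norm
limit of one and the same sequence of polynomials evaluated at $y_i$. So $b=F[q_i]$ does not depend
on $i$.

Put $m=\lfloor k/2\rfloor$, $t=m/n$, and
$$e=x_1+\dots+x_m,\qquad g=q_1\vee\dots\vee q_m.$$
Then $\tau(g)\leq t=\tau(e)$. For $i\leq m$ we have
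$$\tau(x_ig)\geq\tau(x_iq_i)=\frac1n-\|(x_i-q_i)x_i\|_2^2\geq\frac{1-\eta^2}n.$$
Thus $\tau(eg)\geq(1-\eta^2)t$, which gives
\begin{equation}\label{eq:ge}
\tau(g(1-e))\leq\eta^2t,\qquad\|g-e\|_2^2\leq2\eta^2t.
\end{equation}
The projections $x_{m+1},\dots,x_{2m}$ are orthogonal and lie under $1-e$. So one of them, say $x_l$,
satisfies $\tau(gx_l)\leq\eta^2/n$. Writing $q_l=x_lq_l+(q_l-x_l)q_l$, we obtain
$\|gq_l\|_2\leq2\eta/\sqrt n$.

Put $a=F[g]$ and $c=mb=F[q_1+\dots+q_m]$. Since $g$ belongs to the von Neumann algebra generated by
$y_1,\dots,y_m$, freeness gives $F[gq_l]=ab$. Therefore
\begin{equation}\label{eq:upper}
\tau(ac)=m\,\tau(gq_l)=m\|gq_l\|_2^2\leq4\eta^2t.
\end{equation}

The difference of two projections is supported under their supremum. Hence
$\|q_i-x_i\|_1\leq2\eta/n$ and, by \eqref{eq:ge}, $\|g-e\|_1\leq\sqrt{2t}\,\|g-e\|_2\leq2\eta t$. It
follows that $\|a-c\|_1\leq4\eta t$. The Powers--St{\o}rmer inequality \cite{PS,Haagerup} states that
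$\|a^{1/2}-c^{1/2}\|_2^2\leq\|a-c\|_1$ for positive $a$ and $c$. As $\tau(c)=t$, it gives
$$2\tau(a^{1/2}c^{1/2})\geq\tau(a)+\tau(c)-\|a-c\|_1\geq2t-2\|a-c\|_1\geq2(1-4\eta)t.$$
By the Cauchy--Schwarz inequality and \eqref{eq:upper},
$$(1-4\eta)t\leq\tau(a^{1/2}c^{1/2})\leq\tau(ac)^{1/2}\leq2\eta\sqrt t.$$
Since $t\leq1/2$, we conclude that $\sqrt t\leq\eta(2+4\sqrt t)\leq5\eta=10\varepsilon$. The claim
follows from $m\geq k/3$ and $10\sqrt3<18$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} T. Banica and B. Collins, \emph{Integration over quantum permutation groups},
J. Funct. Anal. 242 (2007), 641--657.

\bibitem{BCS} T. Banica, S. Curran and R. Speicher, \emph{De Finetti theorems for easy quantum
groups}, Ann. Probab. 40 (2012), 401--435.

\bibitem{BN} T. Banica and I. Nechita, \emph{Flat matrix models for quantum permutation groups},
Adv. in Appl. Math. 83 (2017), 24--46.

\bibitem{BSS} T. Banica, A. Skalski and P. So{\l}tan, \emph{Noncommutative homogeneous spaces: the
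matrix case}, J. Geom. Phys. 62 (2012), 1451--1466.

\bibitem{Brannan} M. Brannan, \emph{Strong asymptotic freeness for free orthogonal quantum groups},
Canad. Math. Bull. 57 (2014), 708--720.

\bibitem{Curran} S. Curran, \emph{Quantum exchangeable sequences of algebras}, Indiana Univ. Math. J.
58 (2009), 1097--1125.

\bibitem{Curran2} S. Curran, \emph{A characterization of freeness by invariance under quantum
spreading}, J. Reine Angew. Math. 659 (2011), 43--65.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{Finite exchangeable sequences}, Ann. Probab. 8
(1980), 745--764.

\bibitem{DKW} K. Dykema, C. K\"ostler and J. Williams, \emph{Quantum symmetric states on free
product $C^*$-algebras}, Trans. Amer. Math. Soc. 369 (2017), 645--679.

\bibitem{GS} A. Guionnet and D. Shlyakhtenko, \emph{Free monotone transport}, Invent. Math. 197
(2014), 613--661.

\bibitem{Haagerup} U. Haagerup, \emph{The standard form of von Neumann algebras}, Math. Scand. 37
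(1975), 271--283.

\bibitem{KS} C. K\"ostler and R. Speicher, \emph{A noncommutative de Finetti theorem: invariance
under quantum permutations is equivalent to freeness with amalgamation}, Comm. Math. Phys. 291
(2009), 473--490.

\bibitem{Liu} W. Liu, \emph{General de Finetti type theorems in noncommutative probability},
Comm. Math. Phys. 369 (2019), 837--866.

\bibitem{MS} J. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Fields Institute
Monographs 35, Springer, 2017.

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability},
London Math. Soc. Lecture Note Ser. 335, Cambridge University Press, 2006.

\bibitem{PS} R. Powers and E. St{\o}rmer, \emph{Free states of the canonical anticommutation
relations}, Comm. Math. Phys. 16 (1970), 1--33.

\bibitem{VDN} D. Voiculescu, K. Dykema and A. Nica, \emph{Free Random Variables}, CRM Monograph
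Series 1, Amer. Math. Soc., 1992.

\bibitem{JWang} J. Wang, \emph{Finite de Finetti theorems for free easy quantum groups},
arXiv:2507.05632.

\bibitem{Wang} S. Wang, \emph{Quantum symmetry groups of finite spaces}, Comm. Math. Phys. 195
(1998), 195--211.

\bibitem{Wor} S. L. Woronowicz, \emph{Compact matrix pseudogroups}, Comm. Math. Phys. 111 (1987),
613--665.

\end{thebibliography}

\end{document}
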